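# The number of iterations of TUCKALS2 on perturbed data: upper and lower bounds for fixed numbers of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of TUCKALS2 on an $l\times m\times n$ array of norm at most one, with fixed numbers of components $s,t$ and exact arithmetic. If the entries are independent with bounded densities, then with high probability every run, from every start, is $\varepsilon$-stationary at all but $M\log(2/\varepsilon)$ of its iterations. The factor $M$ is polynomial in the sizes, the density bound and the inverse failure probability whenever one mode has bounded size. No eigenvalue gap or nonsingularity is assumed. The restriction on the sizes is needed: for $s=t=1$, $l=m\ge n^3$ and large $n$, there are data for which a badly chosen start forces $M\ge l^{\Omega(n)}$, even under Gaussian noise of inverse polynomial size. The upper bound extends to Tucker models with any fixed number of modes.

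## INTRODUCTION

This paper is about the speed of TUCKALS2, the algorithm of Kroonenberg and de Leeuw (1977) for the Tucker 2 model. Their convergence theorem states that the fit improves monotonically and that accumulation points are stationary. We replace it by a count of the iterations.

Let $Z$ be an $l\times m\times n$ array with $\|Z\|\le1$, and put
$$\kappa=\min(l,m,n),\qquad \Lambda=\Big(2+\frac{l+m+n}{\kappa}\Big)^{\kappa}.$$
Let $T(\varepsilon)$ be the total number of iterations of a run at which the stationarity defect, the change in the fitted array, or the square root of the gain exceeds $\varepsilon\le 1$. With $C$ depending only on $s$ and $t$, we prove the following.

1. If the entries of $Z$ are independent with densities at most $\phi$, where $\phi\ge1$, then outside an event of probability $\delta$ all runs satisfy $T(\varepsilon)\le(\phi\Lambda/\delta)^C\log(2/\varepsilon)$. The start may depend on the data.
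2. A power of $\Lambda$ is unavoidable in this bound when $s=t=1$, $l=m\ge n^3$ and $n$ is large.
3. Without any randomness, $T(\varepsilon)\le\Lambda^C/\varepsilon$.

Statements 1 and 2 are the main results. All three concern stationarity, and none asserts that a maximum is reached.

The first chapter collects notation and tools,

the second describes the models, the algorithm and earlier work,

the third studies nearly stationary fits, independently of any algorithm,

the fourth derives the upper bounds,

and the fifth constructs the slow examples.

## CHAPTER ONE
## Notation and auxiliary results

### 1.1. Matrices and arrays

We write $K^{a\times b}$ for the columnwise orthonormal $a\times b$ matrices, a prime for transposition, and $\|\cdot\|$ for the Euclidean norm. Projectors are orthogonal. For an array $Z$ with $N\ge3$ modes of sizes $n_1,\dots,n_N$, the matrix $Z_{(j)}$ is the unfolding with rows indexed by mode $j$. We put
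$$D=\sum_j n_j,\qquad \kappa=\text{the sum of all sizes except the two largest},\qquad \Lambda=(2+D/\kappa)^\kappa .$$
Note that $\Lambda\ge D$. The letter $C$ denotes positive constants which depend only on $N$ and the numbers of components, and which may change from line to line.

### 1.2. Semialgebraic sets

We use the basic theory of semialgebraic sets (Bochnak, Coste and Roy, 1998): stability under projection, the fibre dimension formula, semialgebraic choice, and piecewise smoothness and monotonicity in one variable. We also need three specific facts.

a. If $A$ is nonempty, then $\dim(\bar A\setminus A)<\dim A$.

b. A closed semialgebraic set is a finite union of sets defined by systems of weak polynomial inequalities.

c. (Łojasiewicz.) If $f,g$ are continuous semialgebraic functions on a compact set and $g$ vanishes wherever $f$ does, then $|g|\le k|f|^{1/k}$ for some $k$.

By Sard's theorem, adding almost any linear function to a smooth function on a submanifold of Euclidean space makes all its critical points nondegenerate.

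Finally, consider a square polynomial system in two groups of $a$ and $b$ unknowns, whose $i$-th equation has degrees at most $(a_i,b_i)$ in these groups. Its number of nonsingular solutions is at most the coefficient of $\alpha^a\beta^b$ in $\prod_i(a_i\alpha+b_i\beta)$. This is the multihomogeneous Bézout theorem (Morgan and Sommese, 1987).

### 1.3. Small systems

A system of polynomial equations and weak inequalities in $(y,\mu)$ will be called *small* if

- $y$ has at most $CD$ coordinates and $\mu$ at most $C\kappa$;
- there are at most $C\kappa$ conditions;
- each condition has degree at most 2 in $y$ and at most $C$ in $\mu$.

The next lemma is a variant of bounds of Barvinok (1997) and of Basu, Pasechnik and Roy (2010).

**Lemma 1.1.** The solution set of a small system, and hence each of its projections, has at most $\Lambda^C$ connected components.

*Proof.* Write each equation as two inequalities, and add the inequality of a ball meeting all components. This gives a compact set $\{f_i\le0,\ i\le k\}$ with $k\le C\kappa$. For small $e_i>0$, its components lie in different components of the relaxed set $\{f_i\le e_i,\ i\le k\}$.

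Choose the $e_i$ so that, for every index set $J$, the vector $(e_i)_{i\in J}$ is a regular value of $(f_i)_{i\in J}$. Choose a linear function with only nondegenerate critical points on every manifold $\{f_i=e_i,\ i\in J\}$. Its minimum on a component of the relaxed set gives a nonsingular solution of the Lagrange equations for the active set $J$.

Group the multipliers with $\mu$, which gives $b\le C\kappa$ unknowns besides the $a\le CD$ coordinates of $y$. The $a$ derivatives with respect to $y$ have degrees at most $(1,C)$. The other $b$ equations have degrees at most $(2,C)$. Hence there are at most $(2C)^b\binom{a+b}{b}\le\Lambda^C$ nonsingular solutions. Summing over the $2^k$ sets $J$ completes the proof. ∎

## CHAPTER TWO
## The models, the algorithm and earlier results

### 2.1. Fits

Let numbers of components $\bar r_j\le n_j$ be given. A *fit* is an array
$$X=(P_1\otimes\dots\otimes P_N)Z,$$
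where $P_j$ is a projector of rank at most $\bar r_j$. Its *value* is $p(X)=\|X\|^2=\|Z\|^2-\|Z-X\|^2$. Replacing each $P_j$ by the projector on the column space of $X_{(j)}$ leaves $X$ unchanged. The ranks of the $X_{(j)}$ form the *type* of $X$. For $X\neq0$, let $\sigma(X)$ be the smallest nonzero singular value occurring in these unfoldings.

The Tucker 2 model has $N=3$, $P_1=GG'$, $P_2=HH'$ and $P_3=I$. Since $X_{(3)}$ then has rank at most $st$, its fitted arrays are fits for $\bar r=(s,t,\min(n,st))$. So our constants depend only on $s$ and $t$ in this case.

Put $\hat P_j=\bigotimes_{i\ne j}P_i$ and $Q_j=Z_{(j)}\hat P_jZ_{(j)}'$. From $X_{(j)}=P_jZ_{(j)}\hat P_j$ we get
$$(Z-X)_{(j)}X_{(j)}'=(I-P_j)Q_jP_j .$$
Let $\rho_j(X)$ be the norm of this matrix. We call $\rho=(\sum_j\rho_j^2)^{1/2}$ the *defect*. With $P_j=G_jG_j'$, the gradient of $p$ with respect to the orthonormal matrices $G_j$ has norm $2\rho$. Thus $\rho=0$ expresses the stationary equations.

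If $\|Z\|\le1$, then $\|X\|\le 1$ and $\|Z-X\|\le1$. It follows that any two fits satisfy
$$|\rho_j(X)-\rho_j(\tilde X)|\le2\|X-\tilde X\|.\tag{2.1}$$

### 2.2. Runs

A *substep* in mode $j$ replaces $P_j$ by a projector of rank at most $\bar r_j$ whose range contains that of $Q_jP_j$. The Bauer–Rutishauser update
$$G_j\leftarrow Q_jG_j(G_j'Q_j^2G_j)^{-1/2}$$
is such a substep. In the singular case the definition covers both the use of a Moore–Penrose inverse and any completion to an orthonormal matrix.

An *iteration* performs one substep in each mode. In TUCKALS2 the third substep simply keeps $P_3=I$. A *run* is the resulting sequence of fits $X_0,X_1,\dots$. We write
$$p_i=p(X_i),\qquad\Delta_i=(p_{i+1}-p_i)^{1/2},$$
$$T(\varepsilon)=\#\{i:\max(\Delta_i,\ \rho(X_i),\ \|X_{i+1}-X_i\|)>\varepsilon\}.$$
This counts iterations over the entire run, including those that follow a long stay near a saddle point.

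### 2.3. Earlier work

Kroonenberg and de Leeuw (1980) extended their algorithm to three reduced modes. Li, Wang and Yang (2026) pointed out gaps in that analysis and gave new proofs of convergence to stationary points, under additional conditions, for any number of modes. Xu (2018) studied the variant which solves each eigenproblem completely.

For one component per mode, convergence of the whole sequence is due to Wang and Chu (2014) for generic data and to Uschmajew (2015) for all data. Hu and Li (2018) proved linear convergence for generic data. I know of no bound in this literature for the linear rate, or for the preceding transient, in terms of the size of the array.

General results on block methods give about $\varepsilon^{-2}$ iterations (Peng and Vidal, 2023; Li, Balzano, Needell and Lyu, 2023). For the gradient method on definable functions, Josz (2023) obtains uniformly bounded length, with an unspecified constant. D'Acunto and Kurdyka (2021) bound the length of polynomial gradient trajectories by a quantity exponential in the number of variables. Lemma 3.1 combines their method of ridge and valley lines with Lemma 1.1. The study of nearly critical values goes back to Yomdin (1983).

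Analysis under random perturbation is due to Spielman and Teng (2004), and the bounded density model to Beier and Vöcking (2004). Estimating the probability of lying near a degenerate input is the approach of Demmel (1988) and of Bürgisser, Cucker and Lotz (2008). The particular difficulty here is that the core may lose rank. Stationary component matrices can then be degenerate even for generic data.

## CHAPTER THREE
## The values of nearly stationary fits

Let $V(\varepsilon)$ be the set of values of fits with defect at most $\varepsilon$, and let $|V(\varepsilon)|$ be its Lebesgue measure. In this chapter we show that this set is small.

### 3.1. A small system for the fits

Number the modes so that the first two are the longest. Fix $r$ with $1\le r_j\le\bar r_j$, and let $S=\prod_jK^{n_j\times r_j}$. For $G=(G_1,\dots,G_N)\in S$ define
$$c=(G_1'\otimes\dots\otimes G_N')Z,\qquad B_j=Z_{(j)}\bigotimes_{i\ne j}G_i,\qquad R_j=B_j-G_jc_{(j)}=(I-P_j)B_j .$$
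Then
$$p=\|c\|^2,\qquad \rho^2=\sum_j\|R_jc_{(j)}'\|^2.\tag{3.1}$$

Take $y=(G_1,G_2)$, and let $\mu$ consist of $c$ and of the $G_j,B_j$ with $j\ge3$. Impose the upper triangular parts of $G_j'G_j=I$, together with the definitions of $c$ and of $B_j$ for $j\ge3$. This is a small system with independent gradients, and it describes a copy of $S$.

Each $R_j$ has degree at most one in $y$, so $\rho^2$ has degree at most two in $y$. The system remains small if $Z$ moves along a line whose parameter is added to $\mu$.

### 3.2. Arbitrary data

Let $\rho_{\min}(v)$ be the smallest defect of a fit with value $v$, and let it be $\infty$ if there is no such fit.

**Lemma 3.1.** Each $V(\varepsilon)$ is a union of at most $\Lambda^C$ closed intervals. The set $V(0)$ contains $0$ and has at most $\Lambda^C$ elements. Moreover,
$$\int\frac{dv}{\rho_{\min}(v)}\le\Lambda^C .$$

*Proof.* The zero array is a fit with defect zero. There are at most $C$ choices of $r$, so it suffices to treat one. The first assertion follows from Lemma 1.1, and the second then follows from Sard's theorem.

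By Section 1.2 and Fubini's theorem, there are arbitrarily small $a$ such that, for almost every regular value $v$, the function $\rho^2+\langle a,G\rangle$ has only nondegenerate critical points on $\{p=v\}$. Call such regular values good. The remaining values form a semialgebraic null set, which is finite.

Write the Lagrange equations for these critical points in the variables of Section 3.1, leaving $v$ unspecified and adding the multipliers to $\mu$. The derivatives with respect to $y$ have degree at most one in $y$. Replace these equations by the vanishing of their sum of squares. The resulting system is small. Let $\Gamma\subset S$ be the projection of its solution set.

The part $\Gamma_0$ of $\Gamma$ over good values is relatively open in $\Gamma$. It has finitely many points on each level, so its dimension is at most one. Let $x$ be an entry of $G$. For all but finitely many $\tau$, the set $\Gamma_0\cap\{x=\tau\}$ is finite, and its points are isolated in $\Gamma\cap\{x=\tau\}$. By Lemma 1.1 it has at most $\Lambda^C$ points.

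For each attained good value $v$, choose semialgebraically a minimizer $\gamma(v)\in\Gamma_0$ on that level. The map $\gamma$ is injective. Integrating the last bound over $\tau\in[-1,1]$ and summing over the entries gives $\int\|\dot\gamma\|\,dv\le\Lambda^C$. Differentiating $p(\gamma(v))=v$ gives
$$1\le2\rho(\gamma(v))\,\|\dot\gamma(v)\|\le2\big(\rho_{\min}(v)^2+C\|a\|\big)^{1/2}\|\dot\gamma(v)\|.$$
Divide by the square root, integrate, and let $a\to0$. ∎

### 3.3. Random data

In this section the entries of $Z$ are independent, with densities at most $\phi$, where $\phi\ge1$. Three lemmas prepare for Theorem 3.5.

Fix a type $r\le\bar r$ of some nonzero array. For a core $a$ of size $r_1\times\dots\times r_N$, let $\sigma(a)$ be the minimum over $j$ of the $r_j$-th singular value of $a_{(j)}$. Define
$$\Omega_0=\{(a,\Pi_1,\dots,\Pi_N):\ \|a\|\le1,\ \sigma(a)>0,\ \Pi_j\text{ projects on the row space of }a_{(j)}\}.$$
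Let $\Omega$ be its closure. Like a Nash blow-up, it records the limiting row spaces when a core loses rank. The set $\partial\Omega=\Omega\setminus\Omega_0$ is the zero set of $\sigma$ in $\Omega$. It is compact and nonempty, and its dimension is less than $\dim\Omega=\prod_j r_j$. These sets depend only on $r$, not on the sizes of $Z$.

For $\xi=(G,a,\Pi)\in S\times\Omega$ put
$$e(Z,\xi)^2=\|c-a\|^2+\sum_j\|R_j\Pi_j\|^2 .$$
If $\|Z\|\le1$, a fit $X$ of type $r$ gives such a $\xi$, with $a=c$. By (3.1),
$$e(Z,\xi)\le\rho(X)/\sigma(X).\tag{3.2}$$

We consider two kinds of subsets of $S\times\Omega$:
$$F_0=S\times\partial\Omega,\qquad F_{x,\tau}=\{G:x(G)=\tau\}\times\Omega .$$
Here $x$ is an entry of one of the matrices $G_jG_j'$. For each $x$ we discard the finitely many $\tau$ whose level set has full dimension in $S$. All remaining sets have smaller dimension than $S\times\Omega$.

**Lemma 3.2.** Let $F$ be one of these sets, and let $d_F(Z)=\min_{\xi\in F}e(Z,\xi)$. Then
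$$\Pr(d_F(Z)\le h)\le\phi\Lambda^Ch\qquad(h>0).$$

*Proof.* We may assume that $F$ is nonempty. Up to isometries, the maps $Z\mapsto c$ and $Z\mapsto R_j\Pi_j$ are projections on mutually orthogonal subspaces. Their dimensions are $\prod_j r_j$ and $r_j(n_j-r_j)$ respectively. Thus $e(Z,\xi)$ is the distance from $Z$ to an affine space $A_\xi$ of codimension
$$\prod_j r_j+\sum_j r_j(n_j-r_j)=\dim(S\times\Omega)-\dim O,$$
where $O=\prod_jK^{r_j\times r_j}$.

The group $O$ acts freely on $F$ by change of bases, and $A_\xi$ is constant on its orbits. Put $L=\prod_j n_j$. The set $\{(\xi,Z):\xi\in F,\ Z\in A_\xi\}$ has dimension less than $L+\dim O$, and its nonempty fibres over $Z$ have dimension at least $\dim O$. Hence $\bigcup_{\xi\in F}A_\xi$ is a closed null set. As $d_F$ is the distance to this set, $\|\nabla d_F\|=1$ almost everywhere.

On any line in the space of arrays, $\{d_F\le\theta\}$ is a union of at most $C$ projections of small systems, by Sections 1.2b and 3.1. It therefore consists of at most $\Lambda^C$ intervals. For all but finitely many $\theta$, each solution of $d_F=\theta$ on the line is an endpoint of one of these intervals. So the variation of $d_F$ on the part of the line where $d_F\le h$ is at most $2\Lambda^Ch$.

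Conditioning on all entries but one, we obtain
$$\Pr(d_F\le h)\le\sum_{k=1}^{L}\mathbb E\big[\,|\partial_kd_F|\,\mathbf 1_{d_F\le h}\big]\le2L\phi\Lambda^Ch .$$
Finally, $L\le\Lambda^N$. ∎

The first application concerns cores which almost lose rank.

**Lemma 3.3.** Let $0<\eta\le1$. The probability that $\|Z\|\le1$ and that some nonzero fit satisfies both $\rho\le\eta\sigma$ and $\sigma\le\eta$ is at most $\phi\Lambda^C\eta^{1/C}$.

*Proof.* Fix the type of the fit. By (3.2), its point $\xi$ satisfies $e(Z,\xi)\le\eta$. By Section 1.2c, applied on $\Omega$, the pair $(a,\Pi)$ lies within $C\eta^{1/C}$ of $\partial\Omega$. Since $\|R_j\|\le1$, it follows that $d_{F_0}(Z)\le C\eta^{1/C}$. Apply Lemma 3.2 and sum over the types. ∎

The second application concerns second derivatives. A fit of type $r$ determines a point $P=(P_1,\dots,P_N)$ of the manifold of projectors with ranks $r_j$. We give this manifold the metric induced by the Euclidean norm. Then $\|\nabla p\|=\sqrt2\rho$. By the *Hessian of the fit* we mean the Riemannian Hessian of $p$ at $P$. For $\|Z\|\le1$, the fit and the number $\sigma(c)$ are $\sqrt N$-Lipschitz functions of $P$.

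**Lemma 3.4.** Let $0<\eta\le1$ and $0<\lambda\le\eta/C$. The probability that $\|Z\|\le1$ and that some nonzero fit has $\sigma\ge\eta/2$, $\rho\le\lambda^2$ and a Hessian eigenvalue in $[-\lambda,\lambda]$ is at most $\phi\Lambda^C\lambda/\eta$.

*Proof.* Fix the type, and follow the unit speed geodesic in the direction of the eigenvector. It has the form
$$P_j(\theta)=e^{\theta A_j}P_je^{-\theta A_j},$$
with skew matrices $A_j$ satisfying $\sum_j\|A_j\|^2=1$. Parallel transport is given by the same conjugation. The gradient at $P(\theta)$, transported back to $P$, is therefore the gradient at $P$ for the data $(\bigotimes_j e^{-\theta A_j})Z$. It is quadratic in these data, so its second derivative in $\theta$ has norm at most $C$. Its first derivative at zero has norm at most $\lambda$.

Consequently $\rho\le C\lambda^2$ and $\sigma\ge\eta/4$ for $0\le\theta\le\lambda$. Also $\|P(\lambda)-P(0)\|\ge\lambda/2$. Hence one of the at most $D^2$ entries $x$ of $P$ covers an interval of length $\lambda/(2D)$. By (3.2),
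$$\sum_x\big|\{\tau\in[-1,1]:d_{F_{x,\tau}}(Z)\le C\lambda^2/\eta\}\big|\ge\frac{\lambda}{2D}.$$
By Lemma 3.2 the left side has expectation at most $\phi\Lambda^C\lambda^2/\eta$. Apply Markov's inequality and sum over the types. ∎

We can now prove an inequality which holds for all fits at once.

**Theorem 3.5.** Let $0<\delta<1$. Outside an event of probability at most $\delta$, if $\|Z\|\le1$ then every fit satisfies
$$\operatorname{dist}\big(p(X),V(0)\big)\le(\phi\Lambda/\delta)^C\rho(X)^2 .$$

*Proof.* Choose first $\eta$ and then $\lambda$ as sufficiently large constant powers of $\delta/(\phi\Lambda)$. The events of Lemmas 3.3 and 3.4 then have total probability at most $\delta$. Assume that neither occurs.

a. *Removing weak components.* Start with $X$. As long as the current fit is nonzero and has $\rho>\eta\sigma$, remove from the appropriate column space a left singular vector belonging to $\sigma$. The result is again a fit. It differs from its predecessor by $\sigma<\rho/\eta$ in norm, and by (2.1) the defect grows by a factor of at most $C/\eta$.

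After at most $\sum_j\bar r_j$ removals we reach a fit $X^*$ with
$$\|X-X^*\|\le B\rho(X),\qquad\rho(X^*)\le B\rho(X),\qquad B=(C/\eta)^{C}.$$
The subspaces on which $Z$ is projected are nested, so
$$0\le p(X)-p(X^*)=\|X-X^*\|^2\le B^2\rho(X)^2.$$
It remains to show that $\operatorname{dist}(p(X^*),V(0))\le\lambda^{-4}\rho(X^*)^2$. Since $0\in V(0)$ and $p\le1$, this is clear if $X^*=0$ or $\rho(X^*)>\lambda^2$.

b. *Finding a stationary fit.* In the remaining case $\rho(X^*)\le\eta\sigma(X^*)$. The event of Lemma 3.3 is excluded, so $\sigma(X^*)>\eta$. On the manifold belonging to the type of $X^*$, start at $X^*$ and solve
$$\dot P=-(\operatorname{Hess}p)^{-1}\nabla p .$$
At time $\theta$ the defect equals $e^{-\theta}\rho(X^*)\le\lambda^2$. As long as $\sigma\ge\eta/2$, the inverse Hessian has norm at most $1/\lambda$, because the event of Lemma 3.4 is excluded. The distance travelled is then at most $\sqrt2\rho(X^*)/\lambda\le\sqrt2\lambda$, which is too short for $\sigma$ to fall to $\eta/2$.

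The solution therefore exists for all time and converges to a fit with defect zero. Along it, $p$ changes by at most $\int_0^\infty2\rho^2\lambda^{-1}\,d\theta=\rho(X^*)^2/\lambda$. ∎

In summary, $V(\varepsilon)$ always has few components. Outside the exceptional event of Theorem 3.5, and for $\|Z\|\le 1$, we also have
$$|V(\varepsilon)|\le(\phi\Lambda/\delta)^C\varepsilon^2\qquad\text{for all }\varepsilon>0.\tag{3.3}$$

## CHAPTER FOUR
## Upper bounds for the number of iterations

### 4.1. The gain of an iteration

**Lemma 4.1.** If $\|Z\|\le1$, every run satisfies $p_{i+1}\ge p_i$ and
$$\|X_{i+1}-X_i\|\le\sqrt{2N}\,\Delta_i,\qquad\rho(X_i)\le4N\Delta_i .$$

*Proof.* Consider a substep from $X$ to $X^+$ in mode $j$. Let $\Pi$ project on the row space of $X_{(j)}$, and define $Y$ by $Y_{(j)}=Z_{(j)}\Pi$. Then $Y$ is the projection of $Z$ on a subspace containing $X$.

The column space of $Y_{(j)}$ is that of $Z_{(j)}X_{(j)}'=Q_jP_j$, and its rows lie in the range of $\hat P_j$. Hence $X^+$ is the projection of $Z$ on a subspace containing $Y$. Applying Pythagoras' theorem twice, the gain of the substep is
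$$\gamma_j=\|Y-X\|^2+\|X^+-Y\|^2 .$$
Therefore $\|X^+-X\|\le\sqrt{2\gamma_j}$ and $\rho_j(X)=\|(Y-X)_{(j)}X_{(j)}'\|\le\sqrt{\gamma_j}$.

Since $\sum_j\gamma_j=\Delta_i^2$, every fit in the iteration lies within $\sqrt{2N}\Delta_i$ of $X_i$. By (2.1), $\rho(X_i)\le(1+2\sqrt2N)\Delta_i\le4N\Delta_i$. ∎

**Lemma 4.2.** Let $\|Z\|\le1$, and let $I_k=\{i:2^{-k-1}<\Delta_i\le2^{-k}\}$ for $k\ge0$. Then
$$\#I_k\le\Lambda^C+4^{k+1}\,|V(4N2^{-k})| .$$

*Proof.* The values $p_i$ with $i\in I_k$ are more than $4^{-k-1}$ apart. By Lemma 4.1 they lie in $V(4N2^{-k})$, which consists of at most $\Lambda^C$ intervals. ∎

### 4.2. The convergence theorems

Both theorems apply to TUCKALS2 and to its $N$-mode version.

**Theorem 4.3.** For every $Z$ with $\|Z\|\le1$ and every run, $\sum_i\Delta_i\le\Lambda^C$. Consequently $T(\varepsilon)\le\Lambda^C/\varepsilon$, and the fits converge to a fit with defect zero along a path of length at most $\Lambda^C$.

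*Proof.* A value $v$ belongs to $V(4N2^{-k})$ exactly when $2^k\le4N/\rho_{\min}(v)$. By Lemma 4.2,
$$\sum_i\Delta_i\le\sum_k2^{-k}\,\#I_k\le2\Lambda^C+32N\int\frac{dv}{\rho_{\min}(v)} .$$
Now use Lemmas 3.1 and 4.1. ∎

In particular, every accumulation point of the component matrices is stationary, as in the original theorem.

**Theorem 4.4.** Let the entries of $Z$ be independent with densities at most $\phi$, where $\phi\ge1$. Let $0<\delta<1$ and $M=(\phi\Lambda/\delta)^C$. Outside an event of probability at most $\delta$, if $\|Z\|\le1$ then all runs have the following properties.

a. $T(\varepsilon)\le M\log(2/\varepsilon)$ for every $0<\varepsilon\le1$.

b. With $p_\infty=\lim p_i$, we have $p_\infty-p_{i+1}\le(1-1/M)(p_\infty-p_i)$ for all sufficiently large $i$.

*Proof.* a. By (3.3) and Lemma 4.2, $\#I_k\le(\phi\Lambda/\delta)^C$ for every $k$. An iteration counted by $T(\varepsilon)$ has $\Delta_i>\varepsilon/(4N)$. It therefore belongs to some $I_k$ with $k\le\log_2(4N/\varepsilon)$.

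b. The limit $p_\infty$ belongs to the finite set $V(0)$. For large $i$ it is the element nearest to $p_i$. Theorem 3.5 and Lemma 4.1 then give $p_\infty-p_i\le M(p_{i+1}-p_i)$. ∎

The exceptional event concerns only the data. The theorem thus covers the eigenvector initialization of Kroonenberg and de Leeuw, as well as runs with singular substeps. A fixed array plus independent Gaussian errors of standard deviation $\nu\le1$ is the case $\phi=1/\nu$.

## CHAPTER FIVE
## Examples of slow runs

### 5.1. Unperturbed data

Take $l=n=2$, $m=s=t=1$ and a small $\alpha>0$. Choose $Z$ with $Z_{(1)}Z_{(1)}'=\operatorname{diag}(\frac12+\alpha,\frac12-\alpha)$. At $G=(\cos\theta,\sin\theta)'$ the defect is $\alpha|\sin2\theta|$, and an iteration multiplies $\tan\theta$ by $(1-2\alpha)/(1+2\alpha)$. From $\theta=\pi/4$, the defect stays above $\alpha/2$ for a number of iterations of order $1/\alpha$.

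Thus the order $1/\varepsilon$ in Theorem 4.3 cannot be improved, and Theorem 4.4 needs its randomness.

### 5.2. An array with many degenerate stationary points

From now on $N=3$ and $s=t=1$, so that all constants $C$ are absolute. Let $d\ge1$ and $q\ge2$ be integers. Suppose that the three sizes, in any order, are at least
$$2d+2,\qquad2dq+2,\qquad(2d+2)(2dq+2).\tag{5.1}$$
Let $u,v,w$ be unit vectors in the respective modes. Write $x=(w,u,v)$ and
$$f_Z(x)=\langle Z,w\otimes u\otimes v\rangle .$$
The fit belonging to $x$ has $p=f_Z^2$ and $\rho=|f_Z|\,\|\nabla f_Z\|$, where the gradient is taken on the product of the spheres.

Write the first $2d+2$ coordinates of $u$ and the first $2dq+2$ coordinates of $v$ as
$$\bar u=(u_0,u_*,(u_j))\in\mathbb R^2\times\mathbb C^d,\qquad\bar v=(v_0,v_*,(v_{jk}))\in\mathbb R^2\times\mathbb C^{dq},$$
with $1\le j\le d$ and $1\le k\le q$. Complex coordinates are merely pairs of real ones. Put $v_{j0}=v_0$, and call the remaining parts of the two vectors $u^\circ$ and $v^\circ$.

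Let $\mathcal B$ be the real linear map which sends $\pi=\bar u\otimes\bar v$ to the list
$$u_0v_{jk}-u_jv_{j,k-1},\qquad u_0(v_{jq}-v_0),\qquad u_0v_*-u_*v_0 .$$
Define a symmetric matrix $A$ on the tensor product space by
$$\langle\pi,A\pi\rangle=\|\pi\|^2-\frac{\|\mathcal B\pi\|^2}{4\|\mathcal B\|^2}+\tfrac12\pi_{*0}\pi_{**}.$$
Its eigenvalues lie in $[\frac12,\frac54]$. Define $Z^0$ by
$$f_{Z^0}(x)=\lambda_0\langle w,z\rangle,\qquad z=A^{1/2}(\bar u\otimes\bar v),\qquad\lambda_0=\frac1{2\sqrt{\operatorname{Tr}A}},$$
where $z$ is extended by zeros if necessary. Then $\|Z^0\|=\frac12$ and $\lambda_0\ge D^{-C}$.

Put $\alpha=(d+1)^{-1/2}$ and $\beta=(dq+1)^{-1/2}$. For each of the $q^d$ tuples $\zeta=(\zeta_1,\dots,\zeta_d)$ of $q$-th roots of unity, put
$$u^\zeta=\alpha(1,0,(\zeta_j)),\qquad v^\zeta=\beta(1,0,(\zeta_j^k)),\qquad\pi^\zeta=u^\zeta\otimes v^\zeta .$$
Then $\mathcal B\pi^\zeta=0$ and $A\pi^\zeta=\pi^\zeta$. Let $x^\zeta=(\pi^\zeta,u^\zeta,v^\zeta)$.

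**Lemma 5.1.**

a. Each $x^\zeta$ is a stationary point of $f_{Z^0}$ with value $\lambda_0$. Its Hessian has a one-dimensional kernel, and the other eigenvalues are at most $-D^{-C}$. The third derivative along a suitable unit kernel vector $e^\zeta$ is at least $D^{-C}$.

b. Let $E^\zeta$ be the derivative of $w\otimes u\otimes v$ along $e^\zeta$, and let $\chi_{\zeta\omega}=\langle E^\zeta,E^\omega\rangle$. Then $\|E^\zeta\|=1$, and $|\chi_{\zeta\omega}|\le1-1/(d+1)$ for $\zeta\ne\omega$. Moreover,
$$q^{-2d}\sum_{\zeta\ne\omega}(1-\chi_{\zeta\omega}^2)^{-1/2}\le1+(d+1)^{-1/2}.$$

*Proof.* a. Near $x^\zeta$ we have
$$f_{Z^0}=\lambda_0\|z\|\Big(1-\tfrac12\big\|w-z/\|z\|\big\|^2\Big),\qquad
\|z\|^2=\|\bar u\|^2\|\bar v\|^2-\frac{\|\mathcal B\pi\|^2}{4\|\mathcal B\|^2}+\tfrac12u_*^2v_0v_* .$$
Hence the gradient vanishes at $x^\zeta$, and the Hessian form there is
$$-\lambda_0\Big(\|\dot w-\dot z\|^2+\frac{\|\mathcal B\dot\pi\|^2}{4\|\mathcal B\|^2}+\|\dot u^\circ\|^2+\|\dot v^\circ\|^2\Big).\tag{5.2}$$

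Use the coordinates $a_j=u_j/u_0$, $b_{jk}=v_{jk}/v_0$, $a_*=u_*/u_0$ and $b_*=v_*/v_0$. The entries of $\mathcal B\pi/(u_0v_0)$ are
$$b_{jk}-a_jb_{j,k-1},\qquad b_{jq}-1,\qquad b_*-a_* .$$
Suppose that their derivatives along a tangent vector have modulus at most $h$. Induction on $k$ gives $|\dot b_{jk}-k\zeta_j^{k-1}\dot a_j|\le kh$. Taking $k=q$ gives $|\dot a_j|\le2h$, and then $|\dot b_{jk}|\le3qh$. Also $|\dot b_*-\dot a_*|\le h$.

Now consider the curve through $x^\zeta$ given by $a_*=b_*=\tau$ and $w=z/\|z\|$, with the other coordinates fixed. The form (5.2) vanishes on its tangent line. By the preceding estimates, the squared distance of any tangent vector from this line is at most $D^C$ times the modulus of (5.2). This proves the assertions about the Hessian.

Along the curve,
$$f_{Z^0}=\lambda_0\big(1+\tfrac14\alpha^2\beta^2\tau^3+O(\tau^4)\big).$$
At a stationary point, the third derivative along a curve tangent to the Hessian kernel depends only on the tangent vector. This proves part a.

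b. We have $E^\zeta=\dot w^\zeta\otimes\pi^\zeta+\pi^\zeta\otimes\dot\pi^\zeta$, where $\dot w^\zeta=A^{1/2}\dot\pi^\zeta$ and $\|\dot w^\zeta\|^2+\|\dot\pi^\zeta\|^2=1$. Every nonzero coordinate of $\dot\pi^\zeta$ has a starred index. Hence $\dot\pi^\zeta$ is orthogonal to every $\pi^\omega$. So is $\dot w^\zeta$, because $A\pi^\omega=\pi^\omega$. It follows that $\|E^\zeta\|=1$ and
$$|\chi_{\zeta\omega}|\le|\langle u^\zeta,u^\omega\rangle|\,|\langle v^\zeta,v^\omega\rangle| .$$

For $\zeta\ne\omega$,
$$0\le\langle v^\zeta,v^\omega\rangle=\frac{1+q\,\#\{j:\zeta_j=\omega_j\}}{1+dq}\le1-\frac1{d+1}.$$
For uniformly chosen $\zeta$ and $\omega$, the numbers $\operatorname{Re}(\zeta_j/\omega_j)$ are independent with mean zero. So $\langle u^\zeta,u^\omega\rangle=(1+\sum_j\operatorname{Re}(\zeta_j/\omega_j))/(d+1)$ has mean square at most $1/(d+1)$. Finally, for $\zeta\neq\omega$,
$$(1-\chi^2)^{-1/2}\le1+\chi^2(1-\chi^2)^{-1/2}\le1+\sqrt{d+1}\,\langle u^\zeta,u^\omega\rangle^2 .$$
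Averaging proves part b. ∎

### 5.3. Narrow passages

Near $x^\zeta$ we use the chart which adds a tangent vector $\tau e^\zeta+y$, with $y\perp e^\zeta$, and then normalizes the three vectors. On the unit ball of this chart, and for $\|Z\|\le1$, the derivatives of $f$ in $(\tau,y,Z)$ of any fixed order have operator norm at most $C$.

We apply the implicit function theorem twice, first to $\partial_yf=0$ and then to the vanishing of the second derivative of the reduced function. By Lemma 5.1a the inverse Jacobians are bounded by $D^C$. The usual contraction proof therefore gives neighbourhoods of radius $D^{-C}$ and derivative bounds $D^C$. We obtain a region $U^\zeta=\{|\tau|\le h_1,\ \|y\|\le h_2\}$ with the following properties for $\|Z-Z^0\|\le D^{-C}$. Here primes denote derivatives in $\tau$.

- On $U^\zeta$ we have $\partial_y^2f_Z\le-D^{-C}I$. For each $\tau$ the maximum $F_Z(\tau)=\max_yf_Z(\tau,y)$ is attained at an interior point $y_Z(\tau)$.
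- We have $D^{-C}\le F_Z'''\le D^C$, and $F_Z''$ has a unique zero $\tau_Z$. The point $x_Z=(\tau_Z,y_Z(\tau_Z))$ lies at distance at least $D^{-C}$ from the boundary of $U^\zeta$, and $f_Z(x_Z)\ge\lambda_0/2$.
- The function $\psi_\zeta(Z)=F_Z'(\tau_Z)=\min_\tau F_Z'(\tau)$ has second derivatives in $Z$ bounded by $D^C$.

At $Z^0$ we have $\tau_Z=0$, $F_Z'(0)=0$ and $y_Z'(0)=0$. Since $f_Z$ is linear in $Z$, the chain rule gives
$$\psi_\zeta(Z^0)=0,\qquad\nabla\psi_\zeta(Z^0)=E^\zeta.\tag{5.3}$$

A small positive value of $\psi_\zeta$ makes the algorithm slow.

**Lemma 5.2.** Suppose that $\|Z-Z^0\|\le D^{-C}$ and $0<\psi=\psi_\zeta(Z)\le D^{-C}$. Then TUCKALS2 has a run without singular substeps such that
$$\rho(X_i)\ge D^{-C}\psi\qquad\text{whenever}\quad i+1\le D^{-C}\psi^{-1/2}.$$

*Proof.* Strong concavity gives $\|y-y_Z(\tau)\|\le D^C\|\partial_yf_Z\|$ on $U^\zeta$. Hence, throughout $U^\zeta$,
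$$\psi\le F_Z'(\tau)\le|\partial_\tau f_Z|+D^C\|\partial_yf_Z\|\le D^C\|\nabla f_Z\| .\tag{5.4}$$

Call it a *move* when one of the three unit vectors is replaced by the normalized partial gradient of the trilinear form. Start TUCKALS2 with the two vectors of $x_Z$ which belong to the reduced modes. Its first fit arises from $x_Z$ by one move in the unreduced mode. Each iteration then consists of four moves, in modes $1,3,2,3$.

When $f_Z(x)>0$, a move satisfies
$$f_Z(x^+)-f_Z(x)=\tfrac12f_Z(x^+)\|x^+-x\|^2,\qquad\|x^+-x\|\le\|\nabla f_Z(x)\|/f_Z(x).\tag{5.5}$$
In particular $f_Z\ge\lambda_0/2$ throughout the run, so no substep is singular.

Let move number $k$ be the first to reach a point $x$ with $\|x-x_Z\|>\sqrt\psi$. If there is no such move, (5.4) already proves the lemma. The gradient is $C$-Lipschitz and has norm at most $C\psi$ at $x_Z$. By (5.5), $\|x-x_Z\|\le D^C\sqrt\psi$, so $x\in U^\zeta$. Since $F_Z''(\tau_Z)=0$, Taylor's formula gives
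$$f_Z(x)-f_Z(x_Z)\le F_Z(\tau)-F_Z(\tau_Z)\le\psi|\tau-\tau_Z|+D^C|\tau-\tau_Z|^3\le D^C\psi^{3/2}.$$
The Cauchy–Schwarz inequality and (5.5) now yield
$$\psi<\|x-x_Z\|^2\le kD^C\psi^{3/2}.$$
Thus $k\ge D^{-C}\psi^{-1/2}$. Before move $k$, inequality (5.4) bounds the defect from below. ∎

### 5.4. Error added

Among the $q^d$ passages, a random perturbation is likely to leave at least one extremely narrow.

**Theorem 5.3.** There are absolute constants $d_0$ and $C_0$ with the following property. Let $d\ge d_0$ and $q\ge2$, let the sizes satisfy (5.1), and let $0<\nu\le D^{-C_0}$. Let $Z=Z^0+\nu Y$, where $Y$ has independent standard normal entries. With probability at least $0.9$, we have $\|Z\|\le1$ and TUCKALS2 with $s=t=1$ has a run without singular substeps such that
$$\rho(X_i)>\nu^2q^{-d/2}\qquad\text{for all }i\le q^{d/4}.$$

*Proof.* By (5.3),
$$\psi_\zeta(Z^0+\nu Y)/\nu=\langle E^\zeta,Y\rangle+h_\zeta(Y),$$
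where $h_\zeta$ and its gradient are bounded by $\nu D^C$ on $\|Y\|\le2D^2$. Multiply $h_\zeta$ by a smooth cutoff which is supported in this ball and equals one on $\|Y\|\le D^2$. Call the resulting right side $\Psi_\zeta$. If $C_0$ is large, the new remainder and its gradient are at most $1/D$ everywhere. By Markov's inequality, $\Pr(\|Y\|>D^2)\le1/D$.

Put $\theta=q^{-d/2}$, and let $\mathcal E_\zeta$ be the event $\theta\le\Psi_\zeta\le2\theta$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in all other parameters. Conditioning on the part of $Y$ orthogonal to $E^\zeta$ gives
$$\Pr(\mathcal E_\zeta)=(1+o(1))\,\theta/\sqrt{2\pi}.$$

For $\zeta\ne\omega$, condition on the part of $Y$ orthogonal to both $E^\zeta$ and $E^\omega$. On the remaining plane, the linear part of $(\Psi_\zeta,\Psi_\omega)$ has absolute determinant $(1-\chi_{\zeta\omega}^2)^{1/2}$ and smallest singular value at least $(d+1)^{-1/2}$. The remainder is $2/D$-Lipschitz, and $D\ge d^2$. So the map is injective, and its Jacobian differs from that of its linear part by a factor $1+o(1)$. Hence
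$$\Pr(\mathcal E_\zeta\cap\mathcal E_\omega)\le(1+o(1))\frac{\theta^2}{2\pi(1-\chi_{\zeta\omega}^2)^{1/2}} .$$

Let $J$ be the number of events $\mathcal E_\zeta$ that occur. Then $\mathbb EJ\to\infty$, since $q^d\theta=q^{d/2}$. By Lemma 5.1b,
$$\mathbb EJ^2\le\mathbb EJ+(1+o(1))(\mathbb EJ)^2 .$$
Thus $\Pr(J>0)\ge(\mathbb EJ)^2/\mathbb EJ^2=1-o(1)$.

For $d\ge d_0$ we therefore have, with probability at least $0.9$, both $\|Y\|\le D^2$ and $\nu\theta\le\psi_\zeta(Z)\le2\nu\theta$ for some $\zeta$. In particular $\|Z\|\le1$. Apply Lemma 5.2. Its powers of $D$ do not depend on $\nu$, so they are absorbed by taking $C_0$ large. ∎

**Corollary 5.4.** Let $s=t=1$ and $\nu=D^{-C_0}$. In each case below there is an array $Z^0$ such that, with probability at least $0.9$, the array $Z=Z^0+\nu Y$ has norm at most one and admits a run with the stated property.

a. If $l=m\ge n^3$ and $n$ is sufficiently large, then $T(\varepsilon)\ge l^{n/30}$ for an $\varepsilon$ with $\log(1/\varepsilon)=O(n\log l)$.

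b. If $l=m=n$ is sufficiently large, then $T(\varepsilon)\ge2^{\sqrt l/20}$ for an $\varepsilon$ with $\log(1/\varepsilon)=O(\sqrt l)$.

*Proof.* For part a, take $d=\lfloor n/2\rfloor-1$ and $q=\lfloor l/n^2\rfloor\ge l^{1/3}/2$. The numbers (5.1) are then at most $n$, $nq$ and $n^2q$, and $n^2q\le l$. For part b, take $q=2$ and $d=\lfloor\sqrt l/4\rfloor$. ∎

In case a, Theorem 4.4 with $\phi=1/\nu$ and $\delta=\frac12$ gives $M\le l^{Cn}$. The best possible factor in Theorem 4.4a is therefore $l^{\Theta(n)}$ in this range.

For cubic arrays a gap remains between $2^{\Omega(\sqrt l)}$ and $2^{O(l)}$. The slow starts are chosen after the data are known, so it also remains open whether the usual eigenvector initialization is fast on perturbed data when all three modes are long.
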